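# SIMULATING A CW NETWORK ON THE CELL ENCODING CAN TAKE LINEARLY MANY BITS PER VERTEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cell encoding turns a regular cell complex into a graph on which the Weisfeiler Leman test distinguishes everything that its cellular version distinguishes. This guarantee does not say how large a graph neural network (GNN) must be to *compute* what a CW Network computes. We construct a single CW Network of constant size, with messages that depend on the receiving cell, and a distribution of two-dimensional complexes with $N$ cells on which it stores $O(\log N)$ bits per cell. Every finite-precision GNN on the cell encoding needs depth × width × precision $=\Omega(N)$ to predict its output noticeably better than a coin flip. The bound allows arbitrary update functions, input-independent identifiers, randomness and global readouts, and it is tight. For Cellular Ring Encoding with ring size $k$ and GNNs without identifiers or random features, the same network gives a gap of $\Theta(k)$ against $O(\log k)$ bits. Finally, encodings in which every vertex is wired from the neighbourhood of one cell need $\Omega(N^2/\log N)$ vertices to return to logarithmic cost, and $O(N^2)$ vertices suffice.

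## 1 INTRODUCTION

Bodnar et al. (2021) introduced Cellular Weisfeiler Leman (CWL) and CW Networks, which pass messages between the cells of a regular cell complex. Jogl et al. (2022) showed that the ordinary Weisfeiler Leman test (WL) is at least as expressive as CWL when run on a graph called the *cell encoding*. They concluded that standard GNNs can be used for learning on cell complexes. Veličković (2022) and Hajij et al. (2022) describe related reductions. Jogl et al. (2022) also point out what their encoding omits: a message between two cells does not carry the colour of the higher-dimensional cell that connects them. They leave open what effect this has.

Later work measures this effect in rounds. Jogl et al. (2023) study simulations that spend several layers on each simulated layer. Baris (2026) simulates a cellular layer exactly by two rounds on the Hasse diagram, assuming bounded boundaries and co-boundaries, and shows that one round is not enough. To our knowledge, no earlier result excludes a simulation with constant overhead in both depth and width. Distinguishing power cannot reveal a large overhead, because randomised GNNs simulate WL with states of logarithmic length (Aamand et al., 2022). The closest lower bounds concern other comparisons. Loukas (2020) bounds depth times width for graph problems through distributed computing. Grohe & Rosenbluth (2024) show that messages which depend on the receiver make fixed-size GNNs more powerful.

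In this work, we show that the missing colour can cost as much as writing down the whole complex. A fixed CW Network that stores $O(\log N)$ bits per cell forces a GNN on the cell encoding to store $\Omega(N)$ bits per vertex, summed over its layers. We prove an analogous bound for the ring complexes of graphs when the GNN has no identifiers or random features. We also determine, up to a logarithmic factor, how many vertices a natural class of encodings needs to avoid the cost. The lower bounds use messages that depend on the receiving cell, as the definition of CW Networks allows. This is necessary: we show that the CIN architecture, whose messages do not, has constant overhead.

The usual argument that splits the cells between two parties does not help here, since two parties can run the CW Network itself by exchanging $O(\log N)$ bits per cell. We instead use many players with overlapping inputs. This follows the approach of Drucker et al. (2014) to triangle detection in broadcast networks. Our analysis builds on the discrepancy method of Babai et al. (1992).

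## 2 CW NETWORKS AND GNNS

In this section, we fix the two models that we compare. Let $X$ be a finite regular cell complex with a feature vector $h^0_\sigma$ on every cell $\sigma$. We write $\tau\prec\sigma$ if $\tau$ is a face of $\sigma$ of dimension one less. Distinct cells $\sigma,\tau$ are *upper adjacent* if $\sigma,\tau\prec\delta$ for some $\delta$. They are *lower adjacent* if $\delta\prec\sigma,\tau$ for some $\delta$. A layer of a *CW Network* with sum aggregation (Bodnar et al., 2021) computes

$$h^{t+1}_\sigma=U^t\Big(h^t_\sigma,\ \sum_{\tau\prec\sigma}M^t_{\mathcal B}(h^t_\sigma,h^t_\tau),\ \sum_{\delta\succ\sigma}\ \sum_{\tau\prec\delta,\ \tau\ne\sigma}M^t_\uparrow(h^t_\sigma,h^t_\tau,h^t_\delta)\Big).$$

The output is a function of the sum of the final states.

The *cell encoding* $G_X$ (Jogl et al., 2022) has one vertex for each cell, carrying the dimension and the features of that cell. Two vertices are adjacent if their cells are related by $\prec$ or are upper adjacent. On graphs we allow a very general kind of network. We write $\{\!\{\cdot\}\!\}$ for multisets.

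**Definition 1** (Budget)**.** *A GNN with $L$ layers starts from the vertex features $s^0_v$. The* history *of a vertex $v$ is $H^t_v=(s^0_v,\dots,s^t_v)$. For $t=1,\dots,L$, the state $s^t_v\in\{0,1\}^{b_t}$ is an arbitrary function of*

$$H^{t-1}_v,\qquad \{\!\{H^{t-1}_u\mid u\text{ is a neighbour of }v\}\!\},\qquad \{\!\{H^{t-1}_u\mid u\text{ is a vertex}\}\!\}.$$

*The output is an arbitrary function of the multiset of final histories. The* budget *of the GNN is $S=b_1+\dots+b_L$.*

If states consist of $w$ numbers with $p$ bits each, the budget is $Lwp$. Messages, aggregation and local computation are free, and the functions may depend on the input size. The definition includes attention, Jumping Knowledge and virtual nodes.

## 3 THE COST OF CELL ENCODING

We now state our main result. The complexes in its distribution all have the same cells and features. Only their boundary relation is random.

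**Theorem 2.** *There are a constant $\gamma>0$ and a CW Network $\mathcal C$, with five layers built from fixed ReLU networks, such that the following holds. For every sufficiently large $m$ there is a distribution of two-dimensional regular cell complexes $X$ with $N=11m+8$ cells for which:*

1. *All features and states of $\mathcal C$ are vectors of integers in $[0,2m]$, and $\mathcal C(X)\in\{0,1\}$.*
2. *Every GNN on $G_X$ with budget at most $\gamma N$ outputs $\mathcal C(X)$ with probability at most $\frac12+0.98^m$. This remains true if the vertices receive identifiers or random features that are independent of the boundary relation.*

*Proof Sketch.* (Full proof in Appendices A to C.) The boundary of the $j$-th 2-cell spells out the $j$-th columns of two random matrices $x,y\in\{0,1\}^{m\times m}$. The bit $y_{ij}$ is stored on a query edge with index $i$, and $x_{ij}$ on a data edge with index $i+j$. An upper message sees both indices together with $j$. Hence a query edge can compute $\sum_jx_{ij}y_{ij}$, and the remaining layers combine the parities of these $m$ sums into one bit.

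Four extra 2-cells make every query edge adjacent to every data edge in $G_X$. The neighbourhood of a vertex then depends only on $x$, only on $y$, or only on one column of both. A GNN with budget $S$ therefore gives a communication protocol with $NS$ bits between players with these three kinds of knowledge. We prove that such a protocol needs $\Omega(m^2)$ bits. □

For the usual architectures of fixed size, exact real arithmetic does not help.

**Corollary 3.** *Fix a GNN architecture built from affine maps, ReLU, and sum or max aggregation. For all sufficiently large $m$ and all real weights, no function of its output on $G_X$ predicts $\mathcal C(X)$ with probability above $\frac12+0.98^m$.*

*Proof.* Fix the weights. There are products of weights $\rho_1,\dots,\rho_r$ such that every number the network computes has the form $\sum_ia_i\rho_i$ with integers $|a_i|\le N^C$. Here $r$ and $C$ depend only on the architecture. This follows by induction: the inputs are integers of size at most $N$, affine maps and sums over vertices preserve the form, and ReLU and max return zero or one of their arguments. Each state therefore lies in a fixed set of size $N^{O(1)}$. Replacing it by its index in this set gives budget $O(\log N)$, so Theorem 2 applies. □

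## 4 THE COST OF CELLULAR RING ENCODING

In this section, we consider complexes obtained from graphs. The lifting map $k$-IC attaches a 2-cell to every induced cycle of length at most $k$. *Cellular Ring Encoding* (CRE) is $k$-IC followed by cell encoding. We use graphs with edge features and give all other cells zero features.

Theorem 2 does not transfer directly, because a lifting map fills *all* short induced cycles and a GNN can use every additional cell as storage. Nevertheless, the cost is linear in the ring size.

**Theorem 4.** *There is a constant $\gamma'>0$ such that for every sufficiently large $m$ and $k=3m+1$ there are a finite simple graph $Z$ and a distribution of edge features on $Z$ for which:*

1. *On the $k$-IC lift of $Z$, all features and states of the network $\mathcal C$ from Theorem 2 are vectors of integers in $[0,2m]$, and its output is a bit.*
2. *Every GNN on the CRE of $Z$ with budget at most $\gamma'k$, without identifiers or random features, outputs this bit with probability at most $\frac12+0.98^m$.*

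*Proof Sketch.* (Full proof in Appendix D.) We build a symmetric graph of girth $k$ whose rings spell out all possible columns equally often. Every ring has one private edge, and its feature says whether the ring spells a column of the input. Unmarked rings hold no input, so their states can be computed from public information. By symmetry, the other cells have only $O(k)$ different states in each layer. This gives a protocol with $O(kS)$ bits for the same communication problem. □

## 5 UPPER BOUNDS AND OTHER ENCODINGS

We now show that both lower bounds are tight, and identify what avoids them. The *incidence encoding* of $X$ has a vertex for every cell and for every pair $(\sigma,\delta)$ with $\sigma\prec\delta$. Cells related by $\prec$ are adjacent. The pair $(\sigma,\delta)$ is adjacent to $\sigma$, to $\delta$, and to all other pairs $(\tau,\delta)$. Its features mark it as a pair and record the dimension of $\delta$. This graph has at most $N^2$ vertices.

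**Proposition 5.**

1. *On the inputs of Theorems 2 and 4, one layer with budget $O(m)$ computes the output of $\mathcal C$. With identifiers $1,\dots,N$, one layer on $G_X$ with budget $N$ computes any function of the features and the boundary relation.*
2. *Suppose every cell has at most $b\ge1$ boundary cells. A CW Network with $L$ layers and $B$-bit features and states is simulated on $G_X$ with $2L$ layers and budget $O(LbB)$.*
3. *A CW Network with $L$ layers, whose states and messages have dimension at most $w$, is simulated on the incidence encoding with $3L$ layers of width $O(w)$.*
4. *If in addition $M^t_\uparrow$ ignores its first argument, as in CIN (Bodnar et al., 2021), then $2L$ layers of width $O(w)$ on $G_X$ suffice.*

*Proof.* For part 1, every 2-cell stores its label and its pattern, as defined in Appendix A. The readout then knows $x$ and $y$. With identifiers, every cell stores the indicator vector of its boundary.

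Part 2 is the two-step argument of Jogl et al. (2022); see also Baris (2026). First every cell $\delta$ stores the multiset of states of its boundary cells. Then $\sigma$ reads this multiset from each $\delta\succ\sigma$, removes one copy of its own state, and evaluates the layer.

For part 3, the pair $(\sigma,\delta)$ first copies $h_\sigma$ and $h_\delta$. It then sums $M_\uparrow(h_\sigma,h_\tau,h_\delta)$ over the adjacent pairs $(\tau,\delta)$. Finally $\sigma$ sums these values over $\delta$, collects its boundary messages, and applies $U$.

For part 4, every $\delta$ computes $a_\delta=\sum_{\tau\prec\delta}M_\uparrow(h_\tau,h_\delta)$. The upper sum at $\sigma$ is then $\sum_{\delta\succ\sigma}\big(a_\delta-M_\uparrow(h_\sigma,h_\delta)\big)$. □

The incidence encoding removes the cost by adding up to quadratically many vertices. This is nearly optimal within the following class.

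**Definition 6** (Cell-wise Encoding)**.** *Let the cells of $X$ have distinct names. The* view *of a cell $\sigma$ consists of the names, dimensions and features of all cells, together with four sets: the faces of $\sigma$, the cells that have $\sigma$ as a face, and the cells upper and lower adjacent to $\sigma$. An encoding of complexes as graphs is* cell-wise *if its vertices have distinct $O(\log N)$-bit names and $O(\log N)$-bit features, and every vertex is owned by one cell. The view of $\sigma$ must determine the vertices that $\sigma$ owns, their features, and the names of their neighbours.*

For cell features of logarithmic length, examples are the cell encoding, the Hasse diagram with or without upper and lower adjacencies, the 1-skeleton of the barycentric subdivision, and the incidence encoding.

**Theorem 7.** *Suppose a cell-wise encoding has at most $V$ vertices on the complexes of Theorem 2, and a GNN with budget $S$ on this encoding outputs $\mathcal C(X)$ with probability at least $2/3$. Then $V\cdot(S+\log N)=\Omega(N^2)$.*

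The proof is in Appendix C. In particular, budget $O(\log N)$ requires $\Omega(N^2/\log N)$ vertices. The incidence encoding achieves this budget with at most $N^2$ vertices, since all numbers stored in its simulation of $\mathcal C$ are integers of size $N^{O(1)}$.

## 6 CONCLUSION

We have shown that cell encoding, although it preserves distinguishing power, can raise the cost of a computation from $O(\log N)$ to $\Theta(N)$ bits per cell. The cause is a message that depends jointly on the sender, the receiver and the cell between them. For small rings, or for messages that ignore the receiver, the reduction stays cheap.

Two questions remain. Our graphs in Theorem 4 are at least exponentially large in $k$, and we do not know whether polynomial size is possible. We also do not know whether Theorem 7 extends to encodings in which a vertex is wired from the views of several cells.

## REFERENCES

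Anders Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *NeurIPS*, 2022.

László Babai, Noam Nisan, and Márió Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45(2), 1992.

Neria Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. *arXiv:2611.34968*, 2026.

Cristian Bodnar, Fabrizio Frasca, Nina Otter, Yu Guang Wang, Pietro Liò, Guido Montúfar, and Michael Bronstein. Weisfeiler and Lehman go cellular: CW networks. In *NeurIPS*, 2021.

Marc Bourdon. Immeubles hyperboliques, dimension conforme et rigidité de Mostow. *GAFA*, 7, 1997.

Andrew Drucker, Fabian Kuhn, and Rotem Oshman. On the power of the congested clique model. In *PODC*, 2014.

Martin Grohe and Eran Rosenbluth. Are targeted messages more effective? In *LICS*, 2024.

Mustafa Hajij et al. Topological deep learning: Going beyond graph data. *arXiv:2206.00606*, 2022.

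Fabian Jogl, Maximilian Thiessen, and Thomas Gärtner. Reducing learning on cell complexes to graphs. In *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

Fabian Jogl, Maximilian Thiessen, and Thomas Gärtner. Expressivity-preserving GNN simulation. In *NeurIPS*, 2023.

Andreas Loukas. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

Jean-Pierre Serre. *Trees*. Springer, 1980.

Petar Veličković. Message passing all the way up. In *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

## A MORE DETAILS ABOUT THE NETWORK

Write $[m]=\{1,\dots,m\}$. For $x,y\in\{0,1\}^{m\times m}$ define

$$p_i=\Big(\sum_{j=1}^m x_{ij}y_{ij}\Big)\bmod 2,\qquad f(x,y)=\Big\lfloor\frac{p_1+\dots+p_m}{2}\Big\rfloor\bmod 2 .$$

We store column $j$ in the vector $z^j\in\{0,1\}^{3m}$ given by

$$z^j_i=y_{ij},\qquad z^j_{m+i+j}=x_{ij}\qquad(i\in[m]),$$

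with all other entries zero.

We use three kinds of edges, distinguished by a *position* in $\{0,\dots,3m\}$.

- An edge of position $0$ is a *label edge*. It has a label in $\{0,\dots,m\}$.
- An edge of position $i\in[m]$ is a *query edge*. It has index $i$ and a bit.
- An edge of position $m+t$ with $t\in[2m]$ is a *data edge*. It has index $t$ and a bit.

The feature vector of an edge lists indicators of its kind, its label, its bit, its index, and the two lowest binary digits of its index. Undefined entries and the features of all other cells are zero.

A two-dimensional complex *represents* $(x,y)$ if the following hold.

- **(R1)** The boundary of every 2-cell has exactly one edge of each position, and possibly further edges with zero features. This gives the 2-cell a *label* and a *pattern* of bits in $\{0,1\}^{3m}$.
- **(R2)** Consider a query edge with index $i$ and bit 1. For every $j$ with $y_{ij}=1$, it lies in exactly one 2-cell with label $j$, and this cell has pattern $z^j$. All its other 2-cells have label 0.
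- **(R3)** Some 2-cell has bit 1 on all its query edges.

**Lemma 8.** *There is a five-layer CW Network $\mathcal C$, built from ReLU networks that do not depend on $m$, which outputs $f(x,y)$ on every complex that represents $(x,y)$. Its states are vectors of integers in $[0,2m]$.*

*Proof.* Each layer keeps the old coordinates and appends new ones.

1. Each cell $\delta$ sums the labels of its boundary cells and obtains $\lambda(\delta)$.
2. Each cell $\sigma$ computes the number $c(\sigma)$ of pairs $(\tau,\delta)$ in its upper sum with the following properties: $\sigma$ is a query edge, $\tau$ is a data edge, both have bit 1, $\lambda(\delta)\ge1$, and $\operatorname{index}(\tau)=\operatorname{index}(\sigma)+\lambda(\delta)$.
3. Each cell $\sigma$ counts the pairs $(\tau,\delta)$ in its upper sum for which $\tau$ is a data edge whose index is odd and equals $c(\sigma)$. It stores the minimum $p(\sigma)$ of this count and 1.
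4. Each cell $\delta$ computes $w(\delta)=\sum_{\sigma\prec\delta}p(\sigma)$ and the number $n(\delta)$ of its boundary cells that are query edges with bit 0.
5. Each cell $\delta$ computes the number $o(\delta)$ of data edges $\tau\prec\delta$ such that $n(\delta)=0$, $\operatorname{index}(\tau)=w(\delta)$, and the second lowest binary digit of this index is 1.

The output is $\min(1,\sum_\delta o(\delta))$.

Fixed ReLU networks perform these operations exactly. Equality of integers $a,b$ is tested by $\operatorname{ReLU}(1-\operatorname{ReLU}(a-b)-\operatorname{ReLU}(b-a))$. We have $\min(1,a)=a-\operatorname{ReLU}(a-1)$. The conjunction of bits $a_1,\dots,a_r$ is $\operatorname{ReLU}(a_1+\dots+a_r-r+1)$.

Let $\sigma$ be a query edge with index $i$ and bit 1. By (R2), $c(\sigma)=\sum_jx_{ij}y_{ij}$. Every 2-cell has a data edge of each index in $[2m]$, so $p(\sigma)=p_i$. All other cells have $c=p=0$. Hence a 2-cell with $n(\delta)=0$ has $w(\delta)=\sum_ip_i$ and $o(\delta)=f(x,y)$. All other cells have $o=0$. By (R3), the output is $f(x,y)$. Every appended coordinate is an integer in $[0,m]$. □

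## B A COMMUNICATION LOWER BOUND

There are $m+2$ players. Alice knows $x$ and Bob knows $y$. For $j\in[m]$, *column player* $j$ knows the $j$-th columns $x_j$ and $y_j$. In a deterministic protocol, the players write bits on a public board. The contents of the board determine who writes next, when the protocol stops, and its output.

**Lemma 9.** *Let $m$ be sufficiently large and let $x,y$ be uniformly random. A protocol that always writes at most $m^2/100$ bits outputs $f(x,y)$ with probability at most $\frac12+0.98^m$.*

The column players can compute any single parity of the $p_i$ with $m$ bits. The proof shows that a transcript correlates with only a small fraction of these parities, whereas $f$ is spread evenly over them.

*Proof.* Fix a complete transcript. An input produces it exactly when every player's bits are consistent with that player's knowledge. The indicator of this event therefore has the form

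$$I(x,y)=a(x)\,b(y)\prod_{j=1}^m c_j(x_j,y_j),$$

where all factors take values in $\{0,1\}$. For $T\subseteq[m]$, let $\chi_T(x,y)=(-1)^{\sum_{i\in T}p_i}$. Define $2^m\times2^m$ matrices by

$$A_{j,T}(u,v)=2^{-m}c_j(u,v)(-1)^{\sum_{i\in T}u_iv_i},$$

and let $\nu_T=\prod_j\|A_{j,T}\|$, where $\|\cdot\|$ is the spectral norm. As vectors, $a$ and $b$ have Euclidean norm at most $2^{m^2/2}$. The spectral norm is multiplicative under tensor products, so

$$\big|\mathbb E[I\chi_T]\big|=2^{-m^2}\big|a^{\top}(A_{1,T}\otimes\dots\otimes A_{m,T})\,b\big|\le\nu_T.\tag{1}$$

**Few sets have large $\nu_T$.** Let $u,u',v,v'\in\{0,1\}^m$ be independent and uniform. Put $\xi_i=(u_i\oplus u'_i)(v_i\oplus v'_i)$. The $\xi_i$ are independent, and each equals 1 with probability $1/4$. Expanding the trace gives

$$\|A_{j,T}\|^4\le\operatorname{tr}\big((A_{j,T}A_{j,T}^{\top})^2\big)=\sum_{r\in\{0,1\}^m}g_j(r)(-1)^{\sum_{i\in T}r_i},$$

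where

$$g_j(r)=\mathbb E\big[c_j(u,v)\,c_j(u',v)\,c_j(u,v')\,c_j(u',v')\,\mathbf 1_{\xi=r}\big].$$

The function $g_j$ does not depend on $T$, and $0\le g_j(r)\le\Pr[\xi=r]$. By Parseval's identity,

$$\sum_T\|A_{j,T}\|^8\le2^m\sum_rg_j(r)^2\le2^m\Big(\frac9{16}+\frac1{16}\Big)^m=1.25^m .$$

The inequality of arithmetic and geometric means now gives

$$\sum_T\nu_T^{8/m}\le\frac1m\sum_j\sum_T\|A_{j,T}\|^8\le1.25^m.$$

Call $T$ *heavy* if $\nu_T>1.1^{-m^2/8}$. Each heavy set contributes more than $1.1^{-m}$ to the left side. Thus there are at most $1.375^m$ heavy sets. Since $1.1^{1/8}>2^{1/60}$, all other sets satisfy $\nu_T\le2^{-m^2/60}$.

**The Fourier coefficients of $f$ are small.** With $\mathrm i=\sqrt{-1}$, we have

$$(-1)^f=\operatorname{Re}\Big((1-\mathrm i)\prod_{i=1}^m\mathrm i^{\,p_i}\Big),\qquad \mathrm i^{\,p_i}=\frac{1+\mathrm i}2+\frac{1-\mathrm i}2(-1)^{p_i}.$$

Expanding the product yields $(-1)^f=\sum_T\alpha_T\chi_T$ with $|\alpha_T|\le\sqrt2\cdot2^{-m/2}$.

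**Combining the estimates.** For heavy sets we use $|\mathbb E[I\chi_T]|\le\mathbb E[I]$. For the others we use (1). This gives

$$\big|\mathbb E[I(-1)^f]\big|\le\sqrt2\Big(\frac{1.375}{\sqrt2}\Big)^m\mathbb E[I]+\sqrt2\cdot2^{m/2-m^2/60}.$$

There are at most $2^{m^2/100}$ transcripts. Their probabilities sum to 1, and each determines the output. As $1.375/\sqrt2<0.973$, we obtain

$$2\Pr[\text{output}=f]-1\le\sqrt2\cdot0.973^m+\sqrt2\cdot2^{m/2-m^2/150}.$$

For large $m$, the right side is below $0.98^m$. □

## C PROOF OF THEOREMS 2 AND 7

**The complex.** Arrange $3m+2$ vertices in a circle, and number the gaps between consecutive vertices $0,\dots,3m+1$. We span the gaps by parallel edges.

- Gap 0 has $m+1$ label edges, with labels $0,\dots,m$.
- Gap $i\in[3m]$ has two edges of position $i$, one for each bit.
- The last gap has a single *common edge* with zero features.

A label and a pattern select one edge in every gap, and hence a simple cycle. For each $j\in[m]$, attach a 2-cell $\delta_j$ along the cycle with label $j$ and pattern $z^j$. Also attach four *decoy cells* with label 0. Their patterns are the four that are constant on the query positions and constant on the data positions.

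The resulting complex $X(x,y)$ is regular, because there are no loops and every 2-cell is attached along a simple cycle. It has $(3m+2)+(7m+2)+(m+4)=11m+8$ cells, whose names and features do not depend on $(x,y)$. It represents $(x,y)$, so $\mathcal C$ outputs $f(x,y)$ by Lemma 8. We draw $x$ and $y$ uniformly. This proves part 1 of Theorem 2.

**Every view is known to one player.** Every 2-cell contains all vertices and the common edge. In particular, all 2-cells are lower adjacent. The decoy cells make every query edge upper adjacent to every data edge. The 1-skeleton is fixed. Consequently:

- The view of a query edge is determined by $y$. Indeed, $y$ determines which 2-cells contain it, and which query and label edges share a 2-cell with it.
- In the same way, the view of a data edge is determined by $x$.
- The views of $\delta_j$ and of the edge with label $j\ge1$ are determined by $x_j$ and $y_j$.
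- The views of the vertices, the common edge, the edge with label 0 and the decoy cells are constant.

Assign each cell to a player who knows its view.

*Proof of Theorem 2, part 2.* By averaging, we may fix all identifiers and random features, which makes all initial histories public. The players simulate the GNN layer by layer. Suppose all histories up to layer $t-1$ are public. The player of a cell $\sigma$ knows its neighbours in $G_X$, and can therefore compute $s^t_\sigma$. The players write these states in a fixed order.

At the end, the board determines the output and contains $NS$ bits. For large $m$ we have $N\le12m$. With $\gamma=1/14400$ and $S\le\gamma N$, this gives $NS\le m^2/100$, and Lemma 9 applies. □

*Proof of Theorem 7.* For each cell in turn, its player lists the names and features of the vertices it owns, followed by an end marker. This takes $O(N+V\log N)$ bits. The players then simulate the GNN as above. The player of a vertex knows the names of its neighbours and finds their histories on the board. The total number of bits is at most $VS+O(N+V\log N)$. By Lemma 9, this must exceed $m^2/100$ for large $m$. □

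## D PROOF OF THEOREM 4

Let $k=3m+1\ge7$, and read positions modulo $k$. We use the coset construction of right-angled polygonal buildings (Bourdon, 1997), with one trivial group.

We need two facts about an iterated amalgamated product of finite groups along a path. First, its coset graph is a tree (Serre, 1980, I.4.4). The vertices of this graph are the left cosets of the factors, and its edges are the left cosets of the amalgamated subgroups. Second, the product has a free subgroup of finite index (Serre, 1980, II.2.6). It is therefore residually finite: any finite set of nonidentity elements is avoided by some normal subgroup of finite index.

### D.1 An Infinite Graph

Let $\Delta=\mathbb Z_m\times\mathbb F_2^{3m}$. We write its elements as $(j,z)$ with $j\in[m]$. Let $\Gamma_0$ be the trivial group. For $i\in[3m]$, let $\Gamma_i$ be a copy of the subgroup $\{(j,z)\mid z_i=0\}$.

Let $W$ be the free product of $\Gamma_0,\dots,\Gamma_{k-1}$, modulo the relations that $\Gamma_i$ commutes with $\Gamma_{i+1}$. Since $\Delta$ is abelian, the inclusions define a surjective homomorphism $\pi:W\to\Delta$.

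For a set $J$ of positions, let $W_J$ be the subgroup generated by the $\Gamma_i$ with $i\in J$. Sending all other factors to the identity defines a retraction onto $W_J$. It also shows that $W_J$ is presented by the relations among its own factors. In particular, $\Lambda_i=W_{\{i,i+1\}}$ equals $\Gamma_i\times\Gamma_{i+1}$.

The graph $\tilde Z$ has vertices $(i,g\Lambda_i)$ and edges $(i,g\Gamma_i)$, for all positions $i$ and all $g\in W$. The edge $(i,g\Gamma_i)$ has position $i$ and joins $(i-1,g\Lambda_{i-1})$ to $(i,g\Lambda_i)$. For $g\in W$, the $k$ edges $(i,g\Gamma_i)$ form a cycle $R_g$, which we call a *ring*. The rings through $(i,g\Gamma_i)$ are the $R_h$ with $h\in g\Gamma_i$. Thus a label edge lies in exactly one ring.

**Lemma 10.** *Every cycle of length at most $k$ in $\tilde Z$ is a ring.*

*Proof.* Project the cycle to the circle of $k$ positions.

Suppose first that its winding number is zero. Then it uses only positions in an interval $a,\dots,b$ with at most $k/2$ elements. The set $J=\{a-1,\dots,b+1\}$ omits at least one position, so

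$$W_J=\Lambda_{a-1}*_{\Gamma_a}\Lambda_a*_{\Gamma_{a+1}}\dots*_{\Gamma_b}\Lambda_b .$$

The edges of positions $a,\dots,b$ form disjoint copies of the coset graph of this product, one for each left coset of $W_J$. These copies are trees, which is a contradiction.

Otherwise the cycle has exactly one edge $e_i$ of each position, in cyclic order. The cosets $e_i$ and $e_{i+1}$ lie in a common coset of $\Gamma_i\times\Gamma_{i+1}$, so they contain a common element $u_i$. The elements $u_{i-1}^{-1}u_i\in\Gamma_i$, taken in cyclic order, have product 1. Retracting onto each $\Gamma_i$ shows that all of them equal 1. Hence all $u_i$ coincide, and the cycle is $R_{u_0}$. □

### D.2 A Finite Quotient

The graph $\tilde Z$ is locally finite, and $W$ acts on it with finite vertex stabilisers. Therefore only finitely many elements move some vertex of the ring $R_1$ by distance at most $3k$.

As $\Gamma_0$ is trivial, $W=\Lambda_1*_{\Gamma_2}\dots*_{\Gamma_{k-2}}\Lambda_{k-2}$ is residually finite. Choose a normal subgroup $K$ of finite index in $W$ that lies in $\ker\pi$ and contains none of these elements except the identity. By normality, every nonidentity element of $K$ moves *every* vertex by more than $3k$.

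Let $Z$ be the quotient of $\tilde Z$ by $K$. It is finite, and the quotient map is a covering that is injective on balls of radius $k$. Cycles of length at most $k$ lift to cycles. By Lemma 10, $Z$ is simple and has girth $k$, and its $k$-cycles are exactly the images of rings. They are induced, so they are the 2-cells of the $k$-IC lift.

Give the image of $R_g$ and its label edge the *type* $\pi(g)\in\Delta$. This is well defined because $K\subseteq\ker\pi$, and every type occurs equally often. In a ring of type $(j,z)$, give the edge of position $i\ge1$ the bit $z_i$. By the definition of $\Gamma_i$, this does not depend on the chosen ring. Moreover:

> $(\ast)$ An edge of position $i\ge1$ with bit $\beta$ lies in exactly one ring of each type $(j,z)$ with $z_i=\beta$, and in no other ring.

Nothing so far depends on the input. Now draw $x,y$ uniformly. Give a label edge of type $(j,z)$ the label $j$ if $z=z^j$, and the label 0 otherwise. By $(\ast)$, the lift represents $(x,y)$. Lemma 8 proves part 1 of Theorem 4.

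### D.3 The Protocol

Call rings and label edges *private*, and all other cells *shared*. The group $\ker\pi$ acts on the CRE of $Z$ by automorphisms that preserve the features. A GNN without identifiers or random features is therefore constant on its orbits.

The orbits of rings, and of label edges, are their types. For $i\ge1$, the group $\pi(\Gamma_i)$ has index 2 in $\Delta$. Every $\pi(\Lambda_i)$ has index at most 2. Hence there are at most $4k$ orbits of shared cells.

The only private neighbour of a ring is its label edge, and conversely. Define the *shadow histories* of a ring and its label edge by running the GNN on just these two vertices with the label set to 0. In this run, supply the true histories of their shared neighbours and the true global multisets. For a type $(j,z)$ with $z\ne z^j$, the shadow histories equal the true histories.

The players keep the following on the board:

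- the history of every shared orbit;
- for every $j$, the true and the shadow histories of a ring of type $(j,z^j)$ and of its label edge.

Initially all of these are independent of the input. Suppose they are on the board up to layer $t-1$. We claim that the board then determines, up to that layer, the shadow histories of all types and the global multiset of histories. This follows by induction on the layer. A shadow state depends only on earlier shadow histories, shared histories and global multisets. For the global multiset, first give all private cells their shadow histories. Then, for each $j$, replace the known number of copies of the posted shadow histories by the posted true ones. This replacement does not require knowing $z^j$.

We now simulate layer $t$. Column player $j$ knows $z^j$, and can thus compute and write the two true and two shadow states of type $(j,z^j)$.

For a shared cell, the number of neighbours in each shared orbit is independent of the input. By $(\ast)$, its private neighbours are as follows.

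- An edge of position $i$ with bit $\beta$ has one ring and one label edge of each type $(j,z)$ with $z_i=\beta$.
- An endpoint of a label edge is a coset of $\Lambda_0=\Gamma_1$ or of $\Lambda_{k-1}=\Gamma_{k-1}$. Let $i=1$ or $i=k-1$ accordingly. The endpoint has one label edge of each type $(j,z)$ with $z_i=\beta$, where $\beta$ is determined by its orbit.
- All other vertices of $Z$ have no private neighbours.

In the first two cases, start from the shadow histories of all these types. Replace the posted shadow histories by the true ones for each $j$ with $z^j_i=\beta$. This gives the multiset of histories of the private neighbours. The set of these $j$ is known to Bob if $i$ is a query position, and to Alice if $i$ is a data position. So for every shared orbit, a fixed player can write its next state.

At the end, the board determines the output of the GNN and contains at most $(4k+4m)S\le6kS$ bits. Since $k\le4m$, taking $\gamma'=1/9600$ and $S\le\gamma'k$ gives at most $m^2/100$ bits. Lemma 9 proves part 2 of Theorem 4. □
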